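# A Short Proof of the Agrachev–Sarychev Sufficient Condition for Strong Minimality of Abnormal Geodesics of 2-Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider abnormal geodesics of rank 2 distributions that satisfy the Strong Generalized Legendre Condition and have no conjugate points. Agrachev and Sarychev proved that they possess strong constrained rigidity and, when free of self-intersections, are $W_{1,1}$-local length minimizers. We give a short self-contained proof of both statements, for arbitrary length and corank. The nonlinear part of the proof is Taylor's formula for one ordinary differential equation in one chart.

## 1 Introduction

This paper concerns the minimality of abnormal geodesics. Let $\mathcal D$ be a rank 2 distribution on an $n$-dimensional Riemannian manifold $M$. A Lipschitzian path tangent to $\mathcal D$ is called *admissible*. It is *strongly minimal* if some $W_{1,1}$-neighborhood of it contains no shorter admissible path with the same end-points. Abnormal geodesics correspond to the critical points of the map sending an admissible path with given initial point to its end-point.

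Montgomery [10] discovered a minimizer that is abnormal and not normal. Liu and Sussmann [9] showed that, in rank 2, sufficiently short abnormal arcs satisfying the Strong Generalized Legendre Condition are minimizers. Agrachev and Sarychev [3] treated arcs of any length. If there are no conjugate points, they proved an isolation property called *strong constrained rigidity* [3, Theorem 1], and deduced strong minimality [3, Theorem 3]. A textbook account of the subject, also based on expansions of the end-point map, is in [2, Chapter 12].

Several other approaches are known. Dmitruk [6] obtained sufficient conditions from the general theory of quadratic conditions for singular extremals. Trélat [11] used normal forms to describe accessibility sets along generic abnormal trajectories of corank 1. Boarotto [5] recently proved minimality of short strictly abnormal arcs in any rank, under the Goh and strong Legendre conditions.

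Our aim is a simpler proof of Theorems 1 and 3 of [3]. The original proof uses an abstract isolation theorem for maps of a space with two norms. Its hypotheses are three estimates for the end-point map and its differential, which are verified by chronological calculus.

We need neither that theorem nor those estimates, because we impose the end-point condition *before* expanding anything. In a suitable chart this condition bounds the entire deviation of a competing trajectory in terms of one number $r$, the $L_2$-norm of the primitive of its transversal control. Taylor's formula then shows that the second variation is $O(r^{7/3})$. The absence of conjugate points makes it at least $cr^2$ in absolute value, so $r=0$. No normal form along the geodesic is used. We also prove the two facts that [3] quotes from other sources: smoothness of the geodesic, and the lower bound for the second variation.

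The individual devices have precedents. Substitution (5.1) is Goh's transformation [7] in nonlinear form. A similar factorization of the flow, and the reduction to a monotone longitudinal control, occur in [3, Section 7]. A chart adapted to the frame at the end-point is also used in [5]. The comparison of $\max|w|^3$ with $\int w^2$ goes back at least to the arguments for short arcs in [9]. The proof of Lemma 3.3 follows Hestenes' theory of Legendre forms [8]. We obtain minimality directly in a $C^0$-neighborhood, but this improvement was already known to follow from $H^1$-local minimality [1]. Our contribution is the shorter route.

Section 2 fixes the setting. Section 3 deals with the second variation and conjugate points. In Section 4 we state the two theorems and derive minimality from rigidity. Rigidity is proved in Section 5.

## 2 Preliminaries

Manifolds and vector fields are smooth. We write $e^{tX}$ for the flow of $X$, compose maps in the usual order, and put $\Phi^*X=(\Phi^{-1})_*X$. In coordinates $[X,Y]=Y'X-X'Y$, and
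$$\frac{d}{dt}(e^{tX})^*Y=(e^{tX})^*[X,Y].\tag{2.1}$$
Only a neighborhood of a compact path will matter, so after a cut-off all fields may be assumed complete.

Let $\hat q:[0,T]\to M$ be an admissible path from $q^0$ to $q^1$. Given a frame $g_1,g_2$ of $\mathcal D$ near it, write $Gu=u_1g_1+u_2g_2$ and $\dot{\hat q}=G\hat u(t)$. An *abnormal geodesic* is a pair $(\hat q,\hat\psi)$, where $\hat\psi(t)\in T^*_{\hat q(t)}M\setminus 0$ annihilates $\mathcal D$ and solves the adjoint equation
$$\frac d{dt}\,\hat\psi X(\hat q)=\hat\psi\,[G\hat u(t),X](\hat q)\quad\text{for every vector field }X.$$
The *Strong Generalized Legendre Condition* requires, for some $\beta>0$,
$$\hat\psi(t)\,[[G\hat u(t),G\nu],G\nu](\hat q(t))\ge\beta|\nu|^2,\qquad \nu\perp\hat u(t),\quad t\in[0,T].\tag{2.2}$$
The sign convention is immaterial, since $\hat\psi$ may be replaced by $-\hat\psi$.

**Lemma 2.1 (Smoothness; compare [4, Theorem 4.4]).** *Let the frame $g_1,g_2$ be orthonormal. An abnormal geodesic that is parametrized by arc length and satisfies (2.2) is smooth. If $\hat q$ is injective, it is a trajectory of the first field of an orthonormal frame $f,g$ of $\mathcal D$ defined near it.*

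*Proof.* Differentiating $\hat\psi g_i=0$ gives $\hat\psi[g_1,g_2]=0$. A second differentiation gives $k\perp\hat u$, where $k_i=\hat\psi[[g_1,g_2],g_i]$. If $J$ is the rotation by $\pi/2$, then (2.2) says that $k\cdot J\hat u\ge\beta$. Hence $J\hat u=k/|k|$, and $(\hat q,\hat\psi)$ solves a smooth autonomous equation. If $\hat q$ is injective, extend $\hat u$ from this embedded arc to a smooth unit vector function $u$, and put $f=Gu$, $g=GJu$. $\square$

This change of frame preserves the adjoint equation and (2.2), because $\hat\psi$ annihilates $\mathcal D$ and $[\mathcal D,\mathcal D]$.

From now on $f,g$ is a frame of $\mathcal D$ with $\hat q(t)=e^{tf}(q^0)$. Orthonormality and injectivity are assumed only where stated. Put
$$\psi=\hat\psi(T),\qquad Y_t=(e^{(t-T)f})^*g,\qquad\text{so that}\quad Y_T=g,\quad \dot Y_t=[f,Y_t].$$
The adjoint equation says that the flow of $f$ transports $\hat\psi$. Abnormality therefore means $\psi f(q^1)=\psi Y_t(q^1)=0$ on $[0,T]$. Differentiating twice in $t$, and rewriting (2.2), we have at the point $q^1$
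$$\psi f=\psi Y_t=\psi[f,Y_t]=\psi[f,\dot Y_t]=0,\qquad \gamma_t:=\psi[\dot Y_t,Y_t]\ge\beta>0.\tag{2.3}$$

## 3 The Second Variation and Conjugate Points

For $0<s\le T$ and $(a,b,w)\in\mathbb R^2\times L_2[0,s]$, put $Z_t=\int_0^tw(\tau)\dot Y_\tau\,d\tau$. The *second variation* on $[0,s]$ is the quadratic form
$$Q_s(a,b,w)=\int_0^s\Big(\gamma_tw(t)^2+\psi\,[\,bY_s+Z_t,\ w(t)\dot Y_t\,](q^1)\Big)dt\tag{3.1}$$
on the space of triples satisfying
$$(af+bY_s-Z_s)(q^1)=0.\tag{3.2}$$

**Definition 3.1.** The instant $s$ is a *conjugate point* if the form (3.1) on the space (3.2) has a nonzero kernel.

This is Definition 4.3 of [3]. Our formulas are (4.17) and (4.15) of that paper for the interval $[0,s]$, carried from $\hat q(s)$ to $q^1$ by the flow of $f$.

Choose a chart centered at $q^1$ in which
$$f\equiv e_1,\qquad e^{\sigma g}(q^1)=\sigma e_2\quad\text{for small }\sigma.\tag{3.3}$$
It is a flow box for $f$, built on a transversal hypersurface that contains a piece of the trajectory of $g$ through $q^1$. In this chart define the vectors $y_t,z_t$ and the covector $p_t$ by
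$$y_t=Y_t(0),\qquad z_t=Z_t(0)=\int_0^tw\dot y\,d\tau,\qquad p_t=\psi Y_t'(0).$$
By (2.3) and (3.3),
$$\psi e_1=\psi y_t=0,\quad p_te_1=0,\quad y_T=e_2,\quad p_Ty_T=0,\quad \gamma_t=p_t\dot y_t-\dot p_ty_t.\tag{3.4}$$

For $h=(a,b,w)$ in $H=\mathbb R^2\times L_2[0,T]$ set
$$Lh=ae_1+be_2-z_T,\qquad P(w)=\int_0^T(\gamma w^2+2w\,\dot p z)\,dt .$$
Let $H_s$ be the closed subspace of $H$ on which $w=b$ a.e. on $[s,T]$, and let $K_s=H_s\cap\ker L$. These spaces increase with $s$. We write $\|w\|$ for the $L_2$-norm.

**Lemma 3.2.** *Restriction of $w$ to $[0,s]$ identifies $K_s$ with the space (3.2), and $P|_{K_s}$ with $Q_s$. Moreover, $K_0=\{0\}$.*

*Proof.* For $h\in H_s$ the vector $ae_1+by_t-z_t$ is constant on $[s,T]$ and equals $Lh$. This identifies the spaces. It also gives $K_0=\{0\}$, since $e_1$ and $y_0$ are independent.

Let $h\in K_s$, so that $z_t=ae_1+by_t$ on $[s,T]$. Put $\pi_t=\int_0^tw\dot p\,d\tau$. Integrating by parts and using $\pi_se_1=p_se_1=0$, we get
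$$Q_s=\int_0^s\big(\gamma w^2+\dot\pi\,(by_s+z)-(bp_s+\pi)\,\dot z\big)dt=\int_0^s(\gamma w^2+2w\,\dot pz)\,dt-b^2p_sy_s .$$
On $[s,T]$ the integrand of $P$ equals $b^2\frac d{dt}(p_ty_t)$, by (3.4). Its integral over $[s,T]$ is $-b^2p_sy_s$. $\square$

**Lemma 3.3.** *Assume (2.3). If $(0,T]$ contains no conjugate points, then for some $c>0$*
$$c\|w\|^2\le|P(w)|+|Lh|^2\qquad\text{for all }h=(a,b,w)\in H.\tag{3.5}$$

*Proof.* We begin with a compactness property.

$(*)$ *If $\|w_j\|=1$, $Lh_j\to0$ and $\limsup P(w_j)\le0$, then a subsequence of $h_j$ converges weakly to some $h\in K_T$ with $w\neq0$ and $P(w)\le0$.*

Indeed, $a_j$ and $b_j$ are bounded, so a subsequence has a weak limit $h$, and $Lh=0$. The corresponding functions $z$ converge pointwise and boundedly, hence in $L_2$. Thus the term $2\int w\,\dot pz$ of $P$ passes to the limit. Its limit is at most $-\beta$, so $w\ne0$. The term $\int\gamma w^2$ is weakly lower semicontinuous, so $P(w)\le0$.

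Call $s\in[0,T]$ *bad* if $K_s$ contains a triple with $w\ne0$ and $P(w)\le0$. If (3.5) fails for every $c>0$, then $T$ is bad by $(*)$. Let $s$ be the infimum of the bad instants. Applying $(*)$ along bad instants decreasing to $s$, we find $h\in K_s$ with $w\ne0$ and $P(w)\le0$. In particular $s>0$.

We have $P\ge0$ on $\bigcup_{t<s}K_t$, and this union is dense in $K_s$. To check density, note that $E=\bigcup_{t<s}H_t$ is a dense subspace of $H_s$. Since $L$ has finite rank, $L(E)=L(H_s)$, and $L$ has a linear right inverse $R:L(H_s)\to E$. The continuous projection $I-RL$ of $H_s$ onto $K_s$ maps $E$ into $\bigcup_{t<s}K_t$.

So $P$ is nonnegative on $K_s$ and vanishes at $h\ne0$. By the Cauchy–Schwarz inequality, $h$ lies in the kernel of $P|_{K_s}$. By Lemma 3.2, $s$ is a conjugate point, which is a contradiction. $\square$

## 4 Main Results

Consider the system
$$\dot q=(1+\dot v)f(q)+\dot w\,g(q),\qquad q(0)=q^0,\tag{4.1}$$
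where $v,w$ are Lipschitzian on $[0,T]$ and $v(0)=w(0)=0$. The pair $v=w=0$ produces $\hat q$.

**Theorem 1 (Strong Constrained Rigidity).** *Let $\hat q(t)=e^{tf}(q^0)$, $t\in[0,T]$, be the path of an abnormal geodesic of $\mathcal D=\operatorname{span}\{f,g\}$ that satisfies the Strong Generalized Legendre Condition and has no conjugate points in $(0,T]$. Let $U\subset\mathbb R^2$ be bounded and convex, with*
$$(0,0)\notin\operatorname{int}U,\qquad \operatorname{int}U\cap(\mathbb R\times\{0\})\neq\emptyset .$$
*Then there is $\varepsilon>0$ such that the solution of (4.1) has $q(T)\ne q^1$ whenever $(\dot v,\dot w)\in U$ a.e. and*
$$0<\max_{[0,T]}|(v,w)|<\varepsilon .$$
*In particular, this holds when $(\dot v,\dot w)\in U$ a.e. and $0<\int_0^T|(\dot v,\dot w)|\,dt<\varepsilon$.*

The last sentence is [3, Theorem 1]. We postpone the proof to Section 5 and first deduce [3, Theorem 3]. As in [3], the geodesic is now parametrized by arc length, and conjugate points are computed in an orthonormal frame $f,g$ as in Lemma 2.1. Any one such frame will do.

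**Theorem 2 (Sufficient Condition for Strong Minimality).** *Let an abnormal geodesic of a rank 2 distribution satisfy the Strong Generalized Legendre Condition and have no conjugate points in $(0,T]$, and let its path $\hat q$ be injective. Then $\hat q([0,T])$ has a neighborhood in $M$ in which every admissible path from $q^0$ to $q^1$ of length at most $T$ is a reparametrization of $\hat q$. In particular, $\hat q$ is a $C^0$-local, and hence a $W_{1,1}$-local, length minimizer.*

*Proof.* Prolong the arc slightly and project a normal tubular neighborhood onto it. This gives a smooth function $\theta$ with $\theta(\hat q(t))=t$, and with $f\theta=1$, $g\theta=0$ along the arc. For $\delta>0$ consider the neighborhood of the arc on which $|f\theta-1|+|g\theta|<\delta$.

Take in it an admissible path from $q^0$ to $q^1$ of length at most $T$, and parametrize it by $[0,T]$ with constant speed. It solves (4.1) with $(\dot v,\dot w)$ in the disc
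$$U=\{(1+\dot v)^2+\dot w^2\le1\}=\{\dot v^2+\dot w^2\le-2\dot v\},$$
which meets the hypotheses of Theorem 1. We have
$$T=\theta(q^1)-\theta(q^0)=\int_0^T\big((1+\dot v)\,f\theta+\dot w\,g\theta\big)dt\le T+v(T)+\delta T .$$
Hence $\int_0^T(\dot v^2+\dot w^2)\,dt\le-2v(T)\le2\delta T$, and so $\max|(v,w)|\le T\sqrt{2\delta}$. If $T\sqrt{2\delta}<\varepsilon$, Theorem 1 gives $v=w=0$. $\square$

## 5 Proof of Theorem 1

**Step 1. Reduction to monotone $v$.** Some line through the origin misses the open convex set $\operatorname{int}U$, and this line cannot be $\mathbb R\times\{0\}$. So for some $\kappa\in\mathbb R$ the function $\dot v+\kappa\dot w$ does not change sign on $U$. Replace $v$ by $v+\kappa w$ and $g$ by $g-\kappa f$. This preserves (4.1) and $\dot Y_t$. By (2.3) it also preserves $\gamma_t$ and (3.1), while in (3.2) it only replaces $a$ by $a+\kappa b$. Conjugate points are therefore unaffected.

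We may thus assume that $v$ is monotone and $|\dot v|,|\dot w|\le N$ for a fixed $N$. We use the chart (3.3) for the new frame. Suppose that $|v|,|w|<\varepsilon$ and $q(T)=q^1$. We must show that $v=w=0$ if $\varepsilon$ is small. Put
$$r=\|w\|\le\varepsilon\sqrt T\le1 .$$
All $O(\cdot)$ below are uniform in $t$, $v$, $w$ and small $\varepsilon$.

**Step 2. An equation in the chart.** Define $x(t)$ by
$$q(t)=\Phi_t(x(t)),\qquad \Phi_t=e^{w(t)g}\circ e^{(t-T)f}.\tag{5.1}$$
Then $x(0)=q^1$ and $\dot q=\dot w\,g+\Phi_{t*}(f+\dot x)$. So (4.1) becomes $f+\dot x=(1+\dot v)\Phi_t^*f$. In the chart this reads
$$\dot x=\dot v\,e_1+(1+\dot v)X,\qquad x(0)=0,\tag{5.2}$$
where, by (2.1) and Taylor's formula in $w$,
$$X:=(\Phi_t^*f-f)(x)=-w\,\dot Y_t(x)+\tfrac12w^2\,[\dot Y_t,Y_t](x)+O(|w|^3).\tag{5.3}$$

While $x$ remains in a fixed compact coordinate ball, $X=O(|w|)$, and hence
$$x(t)=v(t)e_1+O(r).\tag{5.4}$$
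For small $\varepsilon$ the curve $x$ therefore never leaves the ball. By (5.1) and (3.3), the condition $q(T)=q^1$ becomes
$$x(T)=-w(T)e_2.\tag{5.5}$$

**Step 3. Bounds in terms of $r$.** The first coordinates of (5.4) and (5.5) give $v(T)=O(r)$. Since $v$ is monotone, $\int_0^T|\dot v|\,dt=|v(T)|$. Also $|w(t)|^3\le3\int_0^Tw^2|\dot w|\,dt\le3Nr^2$. Together with (5.4), these facts give
$$\int_0^T|\dot v|\,dt=O(r),\qquad x=O(r),\qquad w=O(r^{2/3}).\tag{5.6}$$

**Step 4. The first order.** By (5.3) and (5.6),
$$X=-w\,\dot y_t+O(|w|\,r^{2/3}),\qquad X=O(r^{2/3}),\qquad \int_0^T|\dot vX|\,dt=O(r^{5/3}).$$
Integrating (5.2) and using $\int_0^T|w|\,dt=O(r)$, we obtain
$$x(t)=v(t)e_1-z_t+O(r^{5/3}).\tag{5.7}$$
Put $h=(v(T),w(T),w)$. Comparing (5.7) with (5.5) gives
$$Lh=O(r^{5/3}).\tag{5.8}$$

**Step 5. The second order.** By (3.4), $\psi\dot y_t=0$ and $\dot p_te_1=0$. So (5.6) and (5.7) give
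$$\psi\dot Y_t(x)=\dot p_tx+O(r^2)=-\dot p_tz_t+O(r^{5/3}).$$
Substituting this into (5.3), we find
$$\psi X=\tfrac12\gamma w^2+w\,\dot pz+O\big(|w|\,r^{5/3}+w^2r^{2/3}\big).$$
Since $z=O(r)$, it follows that
$$\int_0^T\psi X\,dt=\tfrac12P(w)+O(r^{8/3}),\qquad \psi X=O(r^{4/3}).$$
Now apply $\psi$ to (5.2) and integrate. Using $\psi e_1=\psi e_2=0$, (5.5) and (5.6), we get
$$0=\psi x(T)=\int_0^T\psi X\,dt+\int_0^T\dot v\,\psi X\,dt=\tfrac12P(w)+O(r^{7/3}).\tag{5.9}$$

Inserting (5.8) and (5.9) into (3.5) yields $cr^2\le Cr^{7/3}$, with $C$ independent of $v$, $w$ and $\varepsilon$. Since $r\le\varepsilon\sqrt T$, this forces $r=0$ when $\varepsilon$ is small. Thus $w=0$, and $v=0$ by (5.6). $\square$
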